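# Stock Index Return Predictions from Short Windows: The Minimax Value of a Sign Restriction in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a forecaster gains from knowing that the conditional equity premium is rarely negative. The premium is an affine function of $p$ predictors, has mean absolute value at most $b$, and is negative with probability at most $\alpha$. The data are $T$ independent predictor–return pairs with noise level $\sigma\ge b$, and $n\ge T$ further independent draws of the predictors. The law of the predictors is unknown, and no sparsity or factor structure is imposed. Suppose the standardized predictors are a function of Gaussian shocks with bounded Lipschitz constant. For large $p$ and $T\le p\sigma^2/b^2$, the minimax squared error is of order

$$b^2\min\Big\{1,\ \frac1\Lambda+\frac{\sigma}{b}\sqrt{\frac{\log p}{T}}\Big\},\qquad \Lambda=\log\Big(e+\frac1{\alpha+p/n}\Big).$$

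When $\alpha$ and $p/n$ are small, the required number of returns therefore grows with $\log p$ instead of $p$. For log-concave predictors, the second term of the upper bound increases by at most a power of $\log p$. When $\Lambda\to\infty$ and the first term dominates, the error is $(1+o(1))b^2/(2\Lambda)$. The proof rests on a covering theorem, with asymptotically optimal radius, for the set of rarely negative forecasts. We do not give a computationally efficient procedure.

**Key words:** equity premium, sign restrictions, short estimation windows, minimax error, metric entropy

## 1 Introduction

This paper studies whether the sign of the equity premium can make up for a short history of returns when there are many predictors.

Predictive relations for the market are unstable (Welch and Goyal, 2008), which argues for short estimation windows. The premium is also small relative to return volatility, which argues for long ones. With a monthly premium of $b=0.5\%$ and volatility of $\sigma=4.5\%$, least squares needs about $\sigma^2/b^2\approx80$ months per predictor before its error falls to the size of the premium. The usual responses are factor structure (Kelly and Pruitt, 2013), sparsity, or shrinkage (Kelly et al., 2024; Shen and Xiu, 2026).

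Jagannathan, Liao and Neuhierl (2023), henceforth JLN, use a large cross-section to estimate forecasting factors from a short window. They point out that the forecast coefficients still appear to need a long sample, and Liao et al. (2025) reach a similar conclusion for pooled neural networks. In their empirical work, JLN select the model whose forecasts are most often positive. The motivation comes from Campbell and Thompson (2008), who truncate negative forecasts. Pettenuzzo et al. (2014) impose positivity during estimation. What distinguishes the JLN criterion is that it never compares a forecast with a realized return. This raises the question of how much of the forecasting problem can be solved without looking at returns.

We answer this question for linear forecasts and independent observations. The predictors may be a well-conditioned Lipschitz function of Gaussian shocks, or may have any log-concave law. We obtain three results.

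First, there are few essentially different forecasts that are rarely negative. Fix the scale $b$, and consider the forecasts that are negative with probability at most $e^{-q}$. For large $q$, all of them lie within squared distance about $b^2/(2q)$ of a list with $p^{O(q)}$ members. Returns are needed only to choose from this list.

Second, we find the minimax error for $T\le p\sigma^2/b^2$. Without a sign restriction, the error in this range is of order $b^2$. With a nonnegative premium, it is $o(b^2)$ if and only if

$$n\gg p\qquad\text{and}\qquad T\gg(\sigma^2/b^2)\log p,$$

where $n\ge T$ counts observations of the predictors alone. If both samples come from one series, its required length is the sum $p+(\sigma^2/b^2)\log p$ instead of the product $p\sigma^2/b^2$. These two results are stated for the Lipschitz class. For log-concave predictors, the upper bounds hold with a power of $\log p$ in place of $\log p$.

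Third, we find the exact constant. In the same range, if $n/p\to\infty$ and $Tb^2/\sigma^2$ exceeds a suitable power of $\log n$, the minimax error for a nonnegative premium is asymptotic to $b^2/(2\log(n/p))$.

Sign restrictions are known to regularize when they are placed on coefficients or portfolio weights (Jagannathan and Ma, 2003; Meinshausen, 2013; Slawski and Hein, 2013). Ours is placed on the regression function and singles out no coordinates. The closest mathematical result we know is the mean-norm bound of Bizeul and Klartag (2025) for isotropic convex bodies; see also Giannopoulos and Milman (2014). With Sudakov's inequality, it bounds the entropy of the affine functions that are nonnegative on an entire convex body. A finite sample can only certify that a function is rarely negative. That set is much larger, and the exact constant requires its covering radius without any logarithmic loss.

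Our argument is also related to the approximate normality of most projections of a random vector (Sudakov, 1978; Diaconis and Freedman, 1984; Klartag, 2007, 2017). Those results concern typical directions, whereas we must describe all the exceptional ones.

**Notation**

For a function $h$ of the predictors, $\|h\|^2=\mathbb Eh(x)^2$. The Euclidean, operator and nuclear norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write $\mathrm{KL}$ for relative entropy and $\Phi$ for the standard normal distribution function. Constants $c,C>0$ may change from line to line, and $p\ge2$ throughout.

## 2 The Model

The excess return on the index satisfies

$$y_{t+1}=m(x_t)+\epsilon_{t+1},\qquad \mathbb E(\epsilon_{t+1}|x_t)=0,\qquad \mathrm{Var}(\epsilon_{t+1}|x_t)\le\sigma^2, \tag{2.1}$$

where $x_t\in\mathbb R^p$ and the premium $m$ is an unknown affine function. The only restrictions on $m$ are

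$$\mathbb E|m(x_t)|\le b,\qquad P(m(x_t)<0)\le\alpha, \tag{2.2}$$

with $0<b\le\sigma$. For $\alpha=0$, the premium is nonnegative and its average is at most $b$. For $\alpha=1$, there is no sign restriction.

The forecaster has an *estimation window* of $T$ i.i.d. pairs $(x_t,y_{t+1})$. She also has an independent *reference sample* of $n$ i.i.d. predictor vectors with the same law, whose empirical distribution is $P_n$. The reference sample contains no returns, so it may come from periods in which the premium was a different function.[^1]

The predictors have nonsingular covariance matrix, and $X=\mathrm{Var}(x)^{-1/2}(x-\mathbb Ex)$ is their standardized version. Two conditions are stated in the appendix. Assumption 1 is a covariance inequality with constant $\kappa\ge1$, which limits how nonlinearly the predictors depend on one another. Assumption 2 bounds the kurtosis of affine functions by $K$. Both are invariant under invertible affine maps of $x$, so they allow strong correlation.

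**Proposition 1.** *Assumptions 1 and 2 hold in the following cases, with absolute constants $C$.*

*(i) $X$ is an $L$-Lipschitz function of a standard Gaussian vector of any dimension. Then $\kappa=L^2$ and $K=CL^4$.*

*(ii) The predictors have uniform marginals and a Gaussian copula whose correlation matrix has condition number $\varrho$. Then $\kappa=2\varrho$ and $K=C\varrho^2$.*

*(iii) The law of $x$ is log-concave. Then $\kappa=C(\log p)^C$ and $K=C$.*

Case (ii) is a natural model for rank-transformed predictors.

We measure a forecast function $\widehat m$ by $\|\widehat m-m\|^2$, its excess mean squared error on a new observation. The *minimax error* $\mathcal R$ is the infimum of the numbers $r$ for which some procedure achieves

$$P(\|\widehat m-m\|^2\le r)\ge0.9$$

in every model satisfying (2.1), (2.2) and Assumptions 1–2. The procedure may be nonlinear and may use $(b,\alpha,\sigma,\kappa,K)$, but it is not given the law of $x$. The answer depends on

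$$S=\frac{Tb^2}{\sigma^2},\qquad \zeta=\alpha+\frac pn,\qquad \Lambda=\log(e+1/\zeta).$$

Here $S$ is the squared Sharpe ratio bound accumulated over the window. Up to a logarithm, $\zeta$ is the smallest frequency of negative forecasts that the reference sample can enforce.

[^1]: For a stationary $\beta$-mixing series, keep every $k$th observation. By Berbee's (1979) coupling, the probability bounds for the algorithm then hold for the retained sample sizes. The failure probability increases by at most the number of retained observations times $\beta(k)$.

## 3 The Sign-Screened Forecast

### 3.1 Long windows versus short windows

Least squares has error of order $\sigma^2p/T=b^2p/S$, so it is informative only when $S\gg p$. We call the window *short* when $S\le p$. Choosing among $M$ fixed forecasts adds an error of order only $b^2(\log M)/S$. A short window is therefore enough if the predictors alone can reduce the problem to a list with $\log M\ll S$.

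### 3.2 Formal algorithm

**Algorithm.** Fix a tolerance $\delta\in(0,0.1]$ and a level $q>0$.

**step I (Screen)** Let $\widehat{\mathcal S}$ be the set of affine functions $f$ with

$$P_n(f<0)\le100\alpha,\qquad P_n|f|\le(1+\delta)b.$$

**step II (Compress)** Let $\mathcal C$ be a smallest set of affine functions such that, for every $f\in\widehat{\mathcal S}$, some $g\in\mathcal C$ satisfies

$$P_n\min\{(f-g)^2,b^2\}\le(1+8\delta)\frac{b^2}{2q}.$$

**step III (Select)** Split the window into $B=8\lceil\log(100|\mathcal C|^2)\rceil+1$ blocks of length $\lfloor T/B\rfloor$. For $f,g\in\mathcal C$, let $Z(f,g)$ be the median of the block averages of

$$(y_{t+1}-f(x_t))^2-(y_{t+1}-g(x_t))^2.$$

Choose $\widehat m\in\mathcal C$ to minimize $\max_{g\in\mathcal C}Z(\widehat m,g)$. If $B>T$, set $\widehat m=0$.

Step I applies the JLN count to all affine forecasts. Step III is a median-of-means comparison in the manner of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). It is the only step that uses returns.

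### 3.3 Two illustrative examples

Let $f(x)=b(1+\theta'x)$. If $x$ is uniform on $[-1,1]^p$, then $f\ge0$ exactly when $\sum_j|\theta_j|\le1$. The sign restriction is then a lasso constraint, and $p^{O(q)}$ points approximate every admissible $\theta$ to squared distance $1/q$.

If $x$ is standard Gaussian, then $P(f<0)\le e^{-q}$ whenever $|\theta|^2\le1/(2q)$. The screen now leaves a small ball that extends in all $p$ directions. Covering it with balls whose radius is smaller by a fixed factor takes exponentially many in $p$.

### 3.4 Why the list is short

Under Assumption 1, nothing worse than a combination of these two examples can occur. For $D\ge1$, define

$$\Theta_q=\{\theta\in\mathbb R^p:\ |\theta|\le D,\ P(1+\theta'X<0)\le e^{-q}\}.$$

**Theorem 1.** *Suppose Assumption 1 in the appendix holds. For every $\delta\in(0,1)$ and $D\ge1$ there is $C=C(\delta,D)$ such that, for all $q\ge C$, the set $\Theta_q$ can be covered by*

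$$\exp(C\kappa^2q\log p)\quad\text{Euclidean balls of radius}\quad\sqrt{\frac{1+\delta}{2q}}.$$

The Gaussian example shows that the constant $1/2$ in the squared radius cannot be lowered.

The proof has two parts. We first show that any distribution on directions can be reweighted, at an entropy cost logarithmic in $p$, so that further moderate reweighting barely changes its covariance matrix. We then show that, under such a distribution and for most values of $X$, the variable $\theta'X$ has a Gaussian tail down to probability $e^{-q}$. A Gaussian variable with variance above $1/(2q)$ crosses the threshold too often. The reweighted distribution must therefore have small variance, and this yields a small ball of substantial mass.

Simplifying a measure by a low-entropy reweighting is an idea used by Barak et al. (2017) and Eldan (2020). Here it is arranged to give stability in nuclear norm, which is what Assumption 1 requires.

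## 4 Forecast Error and Robustness

### 4.1 The error of the algorithm

**Proposition 2.** *Suppose (2.1), (2.2) and Assumptions 1–2 hold, with the independent samples of Section 2. There is $C=C(\delta,K)$ such that, if $C\le q\le(1-\delta)\log(1/\zeta)$ and $T\ge C\kappa^2q\log p$, then with probability at least $0.95$,*

$$\|\widehat m-m\|^2\le(1+20\delta)\frac{b^2}{2q}+C\,\frac{\sigma^2\kappa^2q\log p}{T}.$$

The first term is the part of the premium that is too small to reveal itself through negative values. The second is the cost of choosing from the list.

### 4.2 The minimax error

**Theorem 2.** *Consider the models satisfying (2.1), (2.2) and Assumptions 1–2, with the independent samples of Section 2. There are absolute constants $p_0,K_0,c$ such that the following hold whenever $p\ge p_0$, $K\ge K_0$, $\kappa\ge3$, $n\ge T$ and $S\le p$.*

*(i) For a constant $C$ depending only on $K$,*

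$$c\min\Big\{1,\frac1\Lambda+\sqrt{\frac{\log p}{S}}\Big\}\ \le\ \frac{\mathcal R}{b^2}\ \le\ C\min\Big\{1,\frac1\Lambda+\kappa\sqrt{\frac{\log p}{S}}\Big\}.$$

*(ii) If $K$ is fixed, $\zeta\to0$ and $S/(\kappa^2\Lambda^2\log p)\to\infty$, then*

$$\mathcal R=(1+o(1))\,\frac{b^2}{2\log(1/\zeta)}.$$

*Both statements remain true for the class of log-concave predictors, with $\kappa=C(\log p)^C$, and for the class in Proposition 1(i), with $\kappa=L^2\ge3$ fixed.*

For fixed $\kappa$ and $K$, part (i) shows that a short window gives $\mathcal R=o(b^2)$ if and only if

$$\alpha\to0,\qquad n/p\to\infty,\qquad S/\log p\to\infty.$$

When $\alpha=0$ and the predictor law is known, the reference sample can be simulated and $\Lambda$ made arbitrarily large. The upper bound becomes $b\sigma\sqrt{\log p/T}$, up to constants. This is the rate for coefficients in an $\ell_1$ ball (Raskutti et al., 2011), obtained without assuming sparsity in any basis.

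### 4.3 Structural breaks

The list $\mathcal C$ does not depend on the premium, so the same list serves in every regime.

**Proposition 3.** *Suppose Assumptions 1–2 hold and $\alpha=0$. Let the pairs $(x_t,y_{t+1})$, $t\le T$, be independent, with a common predictor law and $|y_{t+1}|\le\sigma$. Suppose the premia $m_t$ are affine, satisfy (2.2), and change at no more than $J-1$ unknown dates. There is $C=C(K)$ such that, for $C\le q\le0.9\log(n/p)$, some real-time forecasts $\widehat m_t$ satisfy*

$$\frac1T\sum_{t\le T}\mathbb E\|\widehat m_t-m_t\|^2\le\frac{b^2}q+\frac{C\sigma^2J}{T}\big(\kappa^2q\log p+\log T\big).$$

*The expectation is conditional on the independent reference sample, and the bound holds with probability at least $0.95$ over that sample.*

For fixed $\kappa$, $K$ and relative accuracy, an average regime length of order $(\sigma^2/b^2)\log(pT)$ is therefore sufficient.

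## 5 Comparison with other settings

### 5.1 Tuning by the sign count alone

The count of positive forecasts cannot identify the premium, because a positive constant has a perfect score. Its role is to limit the search. Under Assumption 1, the forecasts of a given scale that pass the screen contain at most $\exp(C\kappa^2q\log p)$ essentially different members, however many specifications were tried. Theorem 2 also identifies a limitation: when $n\le p$, the restriction does not improve the order of the worst-case error.

### 5.2 Many transformations of a few variables

Bounded kurtosis alone does not give a logarithmic dependence on $p$.

**Proposition 4.** *Let $x$ list the $p=d(d+1)/2$ products $z_iz_j$, $i\le j$, of a standard Gaussian vector $z\in\mathbb R^d$. Assumption 2 holds with $K=81$. If $d$ is large and $S\le c\sqrt p$, then for every procedure there is a model satisfying (2.1) and (2.2) with $\alpha=0$ in which $\|\widehat m-m\|^2>b^2/2$ with probability at least $1/2$.*

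Our results therefore concern many distinct predictors. They do not extend to arbitrary expansions of a few.

## 6 Conclusion

For linear forecasts and regular predictors, a sign restriction separates the cost of dimension from the cost of return noise. The first is paid with observations of the predictors. The second is paid with returns and grows only with a power of $\log p$.

These are statements about the information in the data. The gain from a larger reference sample is only logarithmic, which Theorem 2 shows to be unavoidable in the worst case. Step II is an exhaustive search, and we have not evaluated the method empirically. Whether a fast algorithm can attain the same error remains open.

## A Technical Appendix

### A.1 Technical Assumptions

**Assumption 1 (Covariance inequality).** *For all continuously differentiable $f,g:\mathbb R^p\to\mathbb R^p$ with bounded Jacobians,*

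$$\big|\mathbb E\,(f(X)-\mathbb Ef(X))'g(X)\big|\le\kappa\,\sup_z\|\nabla g(z)\|_{\rm op}\,\big(\mathbb E\|\nabla f(X)\|_*^2\big)^{1/2}.$$

**Assumption 2 (Kurtosis).** *$\mathbb Eh(x)^4\le K\|h\|^4$ for every affine $h$.*

By Hölder's inequality, Assumption 2 implies that affine functions satisfy

$$\|h\|\le\sqrt K\,\mathbb E|h(x)|. \tag{A.1}$$

We also use a consequence of the data-processing inequality. For probability measures $\pi,\pi_0$ and any event $E$,

$$\pi(E)\log\frac1{\pi_0(E)}\le\mathrm{KL}(\pi\|\pi_0)+\log2. \tag{A.2}$$

### A.2 Proof of Proposition 1

Let $X=F(\xi)$, where $\xi$ is a standard Gaussian vector or a Brownian motion and $F$ has a square-integrable derivative $DF$. Put $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\widetilde\xi$, with $\widetilde\xi$ an independent copy. By the Gaussian covariance identity (Nourdin and Peccati, 2012, Chapter 2), the expectation in Assumption 1 equals

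$$\int_0^1\mathbb E\,\mathrm{tr}\big[\nabla f(F(\xi))\,DF(\xi)\,DF(\xi_\rho)^*\,\nabla g(F(\xi_\rho))'\big]\,d\rho.$$

Use $|\mathrm{tr}(M_1M_2)|\le\|M_1\|_*\|M_2\|_{\rm op}$ and apply the Cauchy–Schwarz inequality twice. Assumption 1 follows with

$$\kappa=(\mathbb E\|DF\|_{\rm op}^4)^{1/2}. \tag{A.3}$$

(i) Formula (A.3) gives $\kappa$, and Gaussian concentration gives $K$.

(ii) Write $x=\Phi(\Gamma^{1/2}\xi)$, with $\Phi$ applied to each coordinate. The squared Lipschitz constant is at most $\lambda_{\max}(\Gamma)/(2\pi)$. The linear projection of $x$ on $\xi$ has covariance $\Gamma/(4\pi)$, so $\mathrm{Var}(x)\succeq\Gamma/(4\pi)$. Part (i) applies with $L^2=2\varrho$.

(iii) We use a theorem of Mikulincer and Shenfeld (2024): every compactly supported log-concave law on $\mathbb R^p$ with mean zero and identity covariance is the image of Wiener measure under a map $F$ with $\mathbb E\|DF\|_{\rm op}^4\le C(\log p)^C$. By (A.3), this settles the compactly supported case.

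In general, condition on large balls and standardize. The resulting laws converge weakly and in second moments, so both sides of Assumption 1 converge. Assumption 2 is the standard equivalence of moments for log-concave laws. ∎

### A.3 Proof of Theorem 1

Assumption 1 is unchanged when $X$ is replaced by $-X$. We may therefore work with

$$\Theta_q=\{\theta:\ |\theta|\le D,\ P(\theta'X>1)\le e^{-q}\}.$$

For a distribution $\pi$ on $\mathbb R^p$, let $\bar\theta_\pi$ and $\Sigma_\pi$ be its mean and covariance matrix.

**Lemma 1 (Stable reweighting).** *Let $\pi_0$ have finite support $\Omega$ inside a ball of radius $R$, and let $A>0$. There is a distribution $\pi$ with support $\Omega$ and $\mathrm{KL}(\pi\|\pi_0)\le A\log(p+2)$ such that every distribution $\nu$ on $\Omega$ satisfies*

$$\max\big\{R|\bar\theta_\nu-\bar\theta_\pi|,\ \|\Sigma_\nu-\Sigma_\pi\|_*\big\}\le17R^2\sqrt{\mathrm{KL}(\nu\|\pi)/A}. \tag{A.4}$$

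*Proof.* Translate and rescale so that the ball is the unit ball. Define unit vectors in $\mathbb R^{p+2}$ and positive definite matrices of trace one by

$$e(\theta)=\tfrac1{\sqrt2}\big(1,\ \theta',\ \sqrt{1-|\theta|^2}\big)',\qquad M_\nu=\tfrac12\mathbb E_\nu\, e(\theta)e(\theta)'+\frac{I}{2(p+2)}.$$

Let $\pi$ minimize

$$G(\nu)=\mathrm{KL}(\nu\|\pi_0)-A\,\mathrm{tr}(M_\nu\log M_\nu).$$

Since $-\mathrm{tr}(M_\nu\log M_\nu)$ lies in $[0,\log(p+2)]$, we have

$$\mathrm{KL}(\pi\|\pi_0)\le G(\pi)\le G(\pi_0)\le A\log(p+2).$$

The second term of $G$ is smooth on the closed simplex. The first has slope $-\infty$ when mass is added to a point of zero mass. Hence $\pi$ has full support, and the derivative of $G$ along the simplex vanishes at $\pi$. Subtracting this derivative from $G(\nu)-G(\pi)$ gives

$$0\le G(\nu)-G(\pi)=\mathrm{KL}(\nu\|\pi)-A\,\mathrm{tr}\,M_\nu(\log M_\nu-\log M_\pi).$$

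The quantum Pinsker inequality (Watrous, 2018, Chapter 5) states that the last trace is at least $\frac12\|M_\nu-M_\pi\|_*^2$. Therefore

$$\|M_\nu-M_\pi\|_*\le k:=\sqrt{2\,\mathrm{KL}(\nu\|\pi)/A}.$$

The differences $\bar\theta_\nu-\bar\theta_\pi$ and $\mathbb E_\nu\theta\theta'-\mathbb E_\pi\theta\theta'$ are blocks of $4(M_\nu-M_\pi)$, so each has nuclear norm at most $4k$. Also,

$$\|\bar\theta_\nu\bar\theta_\nu'-\bar\theta_\pi\bar\theta_\pi'\|_*\le2|\bar\theta_\nu-\bar\theta_\pi|\le8k.$$

Thus $\|\Sigma_\nu-\Sigma_\pi\|_*\le12k$, and $12\sqrt2<17$. ∎

For this $\pi$, write $u=\theta-\bar\theta_\pi$ and $v=\mathrm{tr}\,\Sigma_\pi$, and define

$$\psi_s(z)=\log\mathbb E_\pi e^{su'z},\qquad z\in\mathbb R^p.$$

**Lemma 2 (Gaussian behavior).** *Suppose Assumption 1 holds, $v>0$, $s>0$, and $\eta:=17\kappa R^2s/\sqrt{Av}\le1$. Then*

$$|\mathbb E\psi_s(X)-s^2v/2|\le\eta s^2v,\qquad \mathrm{Var}\,\psi_s(X)\le4\eta s^2v.$$

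*Proof.* Let $\nu_z$ have density $e^{su'z-\psi_s(z)}$ with respect to $\pi$, and put $\mu_s(z)=\mathbb E_{\nu_z}u$. Then

$$\nabla\psi_s=s\mu_s,\qquad \nabla\mu_s(z)=s\Sigma_{\nu_z},\qquad |\mu_s|\le2R.$$

Define $w(s)=\mathbb EX'\mu_s(X)=\frac d{ds}\mathbb E\psi_s(X)$. Jensen's inequality gives $\psi_s\ge0$, so

$$\mathbb E\,\mathrm{KL}(\nu_X\|\pi)=sw(s)-\mathbb E\psi_s(X)\le sw(s).$$

Apply Assumption 1 to $f(z)=\mu_s(z)-s\Sigma_\pi z$ and $g(z)=z$. Since $\mathbb EX'\Sigma_\pi X=v$, inequality (A.4) yields

$$|w(s)-sv|\le17\kappa sR^2\sqrt{sw(s)/A}=\eta\sqrt{sv\,w(s)}.$$

As $\eta\le1$, this forces $w(s)\le4sv$, and hence $|w(s)-sv|\le2\eta sv$. The same bound holds at all smaller values of $s$. Integration proves the first claim.

For the second claim, take $f=g=(\psi_s,0,\dots,0)'$ in Assumption 1. Using (A.4) again,

$$\mathrm{Var}\,\psi_s(X)\le2\kappa s^2R\,(\mathbb E|\mu_s(X)|^2)^{1/2}\le2s\eta\sqrt{sv\,w(s)}\le4\eta s^2v.\qquad∎$$

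**Lemma 3 (Small variance).** *For $\delta\in(0,1)$ there are $C_1(\delta)$ and $q_0(\delta,D)\ge1$ with the following property. If $q\ge q_0$, $\Omega\subset\Theta_q$ and $A=C_1\kappa^2R^4q^3$, then $v\le(1+\delta)/(2q)$.*

*Proof.* Put $\ell=2q/(1+\delta)$ and suppose, to the contrary, that $a:=\sqrt{v\ell}>1$. Let $\gamma=\delta/14$ and $t_j=1+j\gamma$ for $j=1,2,3$. Define

$$U=u'X/a,\qquad \phi(t)=\ell^{-1}\log\mathbb E_\pi e^{\ell tU}=\ell^{-1}\psi_{t\ell/a}(X).$$

For $s=t\ell/a$ with $t\le2$, we have $s^2v=t^2\ell$ and

$$\eta\le34\kappa R^2\ell^{3/2}/\sqrt A\le100/\sqrt{C_1}.$$

Lemma 2 gives $\mathbb E(\phi(t)-t^2/2)^2\le16\eta^2+16\eta/\ell$. For large $C_1(\delta)$, the event

$$E_1=\{|\phi(t_j)-t_j^2/2|\le\gamma^2/8\ \text{ for }j=1,2,3\}$$

therefore has probability at least $1-\gamma/8$.

Fix $X$ in $E_1$. We use the change of measure familiar from Cramér's theorem. Let $\nu$ have density $e^{\ell(t_2U-\phi(t_2))}$ with respect to $\pi$. By Markov's inequality,

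$$\nu(U\le t_1)\le e^{\ell(\gamma t_1+\phi(t_1)-\phi(t_2))}\le e^{-\gamma^2\ell/4},$$

$$\nu(U\ge t_3)\le e^{\ell(-\gamma t_3+\phi(t_3)-\phi(t_2))}\le e^{-\gamma^2\ell/4}.$$

For large $q_0$, it follows that $\nu(t_1<U<t_3)\ge1/2$. Since $a>1$,

$$\pi(u'X>1+\gamma)\ge\tfrac12e^{\ell(\phi(t_2)-t_2t_3)}\ge\tfrac12e^{-(1+7\gamma)\ell/2}\ge\tfrac12e^{-(1-\delta/4)q}. \tag{A.5}$$

It remains to control $Y=\bar\theta_\pi'X$. For large $q_0$, every $\theta\in\Theta_q$ satisfies

$$\mathbb E(\theta'X-1)_+\le De^{-q/2}\le\gamma/2.$$

By convexity, $\mathbb E(Y-1)_+\le\gamma/2$. Since $\mathbb EY=0$,

$$-\gamma/2\le\mathbb E\min(Y,1)\le-\gamma+(1+\gamma)P(Y>-\gamma).$$

Thus $E_2=\{Y>-\gamma\}$ has probability at least $\gamma/4$, and $P(E_1\cap E_2)\ge\gamma/8$. On $E_2$, the inequality $u'X>1+\gamma$ implies $\theta'X>1$. Fubini's theorem and (A.5) give

$$e^{-q}\ge\mathbb E_\pi P(\theta'X>1)\ge\frac\gamma{16}e^{-(1-\delta/4)q}.$$

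This is false for $q\ge q_0$ when $q_0$ is large. ∎

*Proof of Theorem 1.* Put $r_q^2=(1+3\delta)/(2q)$. We first show that, for $q\ge q_0$ and $R\ge q^{-1/2}$, the part of $\Theta_q$ inside any ball of radius $R$ can be covered by

$$\exp(C\kappa^2R^4q^3\log p)\quad\text{balls of radius }r_q. \tag{A.6}$$

Take a maximal $\delta/(8\sqrt q)$-separated subset $\Omega_0$ of that part. Comparing volumes gives $\log|\Omega_0|\le p\log(CR\sqrt q)$.

Let $\Omega\subset\Omega_0$ be nonempty, and let $\pi_0$ be uniform on $\Omega$. Take $\pi$ from Lemma 1, with $A$ as in Lemma 3. By Markov's inequality, the ball around $\bar\theta_\pi$ with squared radius $(1+2\delta)/(2q)$ has $\pi$-mass at least $\delta/3$. By (A.2), it contains at least a fraction

$$\beta=\exp(-C\kappa^2R^4q^3\log p)$$

of the points of $\Omega$.

Starting from $\Omega_0$, remove the covered points and repeat. The process ends after at most $1+\beta^{-1}\log|\Omega_0|$ steps. Enlarging each ball by $\delta/(8\sqrt q)$ keeps its radius below $r_q$ and proves (A.6).

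Now let $q_j=2^{-j}q$ for $j\ge1$, and let the sequence $q,q_1,q_2,\dots$ stop at its last term that is at least $q_0$. The set $\Theta_q$ is contained in $\Theta_{q'}$ for every level $q'$ in this sequence. At the smallest level, which is below $2q_0$, apply (A.6) with $R=D$.

At each following level $q'$, the current balls have radius $r_{q'/2}\le2/\sqrt{q'}$. Refine each of them by (A.6) with $R=2/\sqrt{q'}$. The levels sum to at most $2q$, so the logarithm of the final number of balls is at most $C\kappa^2q\log p$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

### A.4 Proofs of Propositions 2 and 3

**Lemma 4.** *Suppose Assumptions 1–2 hold and $C(\delta,K)\le q\le(1-\delta)\log(1/\zeta)$. With probability at least $0.98$,*

$$\log|\mathcal C|\le C\kappa^2q\log p,\qquad \sup_{f\in\widehat{\mathcal S}}\min_{g\in\mathcal C}\|f-g\|^2\le r^2:=(1+10\delta)\frac{b^2}{2q}.$$

*Proof.* Halfspaces have VC dimension $p+1$. By the uniform and relative deviation inequalities for VC classes (Boucheron et al., 2005, Sections 3 and 5), with probability at least $0.98$ every halfspace $H$ satisfies

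$$|P_n(H)-P(H)|\le\Delta:=C\sqrt{p/n},\qquad P(H)\le2P_n(H)+C\frac pn\log\frac np.$$

Work on this event, and note that $\Delta\le Ce^{-q/2}$.

Let $f\in\widehat{\mathcal S}$ be nonzero. Since $\zeta$ is small,

$$P(f<0)\le C\zeta\log(1/\zeta)\le\zeta^{1-\delta}\le e^{-q}.$$

Integrating tail probabilities gives, for every $t>0$,

$$P_n|f|\ge\mathbb E\min(|f|,t)-2t\Delta\ge\mathbb E|f|-\|f\|^2/t-2t\Delta.$$

Take $t=\|f\|/\sqrt\Delta$ and use (A.1). This gives $(1-3\sqrt{K\Delta})\mathbb E|f|\le(1+\delta)b$. Hence

$$\mathbb E|f|\le b_1:=(1+2\delta)b,\qquad \|f\|\le\sqrt K\,b_1.$$

We can therefore write $f=f_0+b_1\theta'X$, with $|f_0|\le b_1$ and $\theta\in\Theta_q$ for $D=\sqrt K$.

Apply Theorem 1 to $\theta$, and place $f_0$ on a grid of mesh $b\sqrt{\delta/(2q)}$. This covers $\widehat{\mathcal S}$ in the norm $\|\cdot\|$ with $\exp(C\kappa^2q\log p)$ balls of squared radius $(1+7\delta)b^2/(2q)$. For every affine $h$, integrating tail probabilities also gives

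$$|P_n\min(h^2,b^2)-\mathbb E\min(h^2,b^2)|\le2b^2\Delta\le\delta b^2/(2q). \tag{A.7}$$

This cover is therefore admissible in step II, which proves the bound on $|\mathcal C|$.

Finally, let $g\in\mathcal C$ be the function assigned to $f$ in step II, and put $h=f-g$. By (A.7),

$$\mathbb E\min(h^2,b^2)\le(1+9\delta)b^2/(2q).$$

If $\|h\|>r$, scaling $h$ down to norm $r$ shows that the left side is at least $r^2-Kr^4/b^2$. For large $q$, this is a contradiction. ∎

*Proof of Proposition 2.* Markov's inequality gives $P_n(m<0)\le100\alpha$ with probability at least $0.99$. Since $\|m\|^2\le Kb^2$ and $n\ge e^q$, Chebyshev's inequality gives $P_n|m|\le(1+\delta)b$ with probability at least $0.99$.

Condition on a reference sample for which these bounds and Lemma 4 hold. Write $e_f=\|f-m\|^2$, and let $f^*$ minimize $e_f$ over $\mathcal C$. Then $e_{f^*}\le r^2$.

The loss difference in step III equals $(f-m)^2-(g-m)^2-2\epsilon(f-g)$. Its mean is $e_f-e_g$, and its variance is at most

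$$K(e_f+e_g)^2+8\sigma^2(e_f+e_g).$$

The condition on $T$ makes the block length at least $16K/\delta^2$. By Chebyshev's inequality, with probability at least $3/4$ a block average differs from its mean by at most

$$\delta(e_f+e_g)+\tau,\qquad \tau=\frac{C\sigma^2B}{\delta T}.$$

By Hoeffding's inequality, the median obeys the same bound except with probability $e^{-B/8}$. It therefore does so for all pairs with probability at least $0.99$. On that event,

$$(1-\delta)e_{\widehat m}-(1+\delta)e_{f^*}-\tau\le Z(\widehat m,f^*)\le\max_gZ(f^*,g)\le2\delta e_{f^*}+\tau.$$

Thus $e_{\widehat m}\le[(1+3\delta)r^2+2\tau]/(1-\delta)$. Since $B\le C\kappa^2q\log p$, the claim follows. ∎

*Proof of Proposition 3.* Run steps I and II with $\delta=0.1$. Almost surely, each $m_t$ is nonnegative on the reference sample. Hence, for all $t$ simultaneously,

$$P_n|m_t|=P_nm_t\le b+\sqrt K\,b\,|P_nX|.$$

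Since $\mathbb E|P_nX|^2=p/n\le e^{-q}$, all the $m_t$ belong to $\widehat{\mathcal S}$ with probability at least $0.99$. On the event of Lemma 4, each is then within squared distance $b^2/q$ of a member of $\mathcal C$. Clipping the members to $[-\sigma,\sigma]$ preserves this property.

Following Herbster and Warmuth (1998), treat each sequence of list members with at most $J-1$ switches as an expert. There are at most $(T|\mathcal C|)^J$ such sequences. Squared loss on $[-\sigma,\sigma]$ is $1/(8\sigma^2)$-exp-concave. The exponentially weighted average therefore has cumulative loss at most $8\sigma^2J\log(T|\mathcal C|)$ above that of any expert (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Compare it with the sequence that approximates $m_t$. Taking expectations and subtracting the noise variances gives the claim. ∎

### A.5 Proofs of Theorem 2 and Proposition 4

**Upper bounds.** For (i), take $\delta=0.1$ and

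$$q=\min\Big\{0.9\log(1/\zeta),\ \sqrt{S/(\kappa^2\log p)}\Big\}.$$

Suppose $q$ exceeds the constant in Proposition 2. Then $T\ge S\ge\kappa^2q^2\log p$, so that proposition applies and gives error at most $Cb^2/q$. Otherwise the claimed bound is of order $b^2$, and the zero forecast attains it by (A.1).

For (ii), take $q=(1-\delta)\log(1/\zeta)$. The second term in Proposition 2 is $o(b^2/q)$, and $\delta$ is arbitrary.

**A form of Fano's inequality.** In the lower bounds, $\epsilon$ is $\mathcal N(0,\sigma^2)$ and independent of $x$. Place a prior on a family of models. Suppose that:

- the relative entropy of the data under each model, with respect to one fixed law, is at most $I$;
- every fixed function has error at most $r$ with prior probability at most $e^{-H}$.

Apply (A.2) to the joint law of the model and the data. Under the prior, every procedure satisfies

$$P(\|\widehat m-m\|^2\le r)\le(I+\log2)/H. \tag{A.8}$$

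**The term $1/\Lambda$.** Fix $\delta\in(0,1/4]$. Let $h^2=2\Lambda+C_2$ for a large constant $C_2(\delta)$, and let $a=b/(h+1)$. Draw $u$ uniformly from the unit sphere and set

$$m_u(x)=a(h+u'x).$$

Note that $\Phi(-h)\le\zeta e^{-C_2/2}$. The predictor law depends on which part of $\zeta$ is larger.

- If $\alpha\ge p/n$, let $x$ be standard Gaussian. Then $P(m_u<0)=\Phi(-h)\le\alpha$.
- If $\alpha<p/n$, let $x$ be standard Gaussian conditioned on $u'x\ge-h$. Then $m_u\ge0$.

In both cases $\mathbb E(u'x)^2\le1$, so $\mathbb E|m_u|\le b$. Both laws are log-concave. The truncated normal is a 1-Lipschitz image of the normal (Caffarelli, 2000) and has variance at least $1-2/\pi$. Proposition 1(i) therefore applies with $L^2\le3$.

Compare the data with standard Gaussian predictors and independent $\mathcal N(ah,\sigma^2)$ returns. The predictors contribute no relative entropy in the first case. In the second, they contribute at most

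$$(n+T)\log\frac1{\Phi(h)}\le4n\Phi(-h)\le8pe^{-C_2/2}.$$

The returns contribute at most $Ta^2/(2\sigma^2)\le p/(2h^2)$. For large $C_2$, we may take $I=\delta p/8$.

Now fix a function $f$, and let $g$ be $f/a-h$ clipped to $[-h,h]$. Let $\|\cdot\|_G$ be the $L^2$ norm under the standard Gaussian law, and let $w=\mathbb E_G[g(x)x]$. Clipping is a contraction, and the predictor density dominates the Gaussian density on $\{u'x\ge-h\}$. Therefore

$$|w-u|\le\|g-u'x\|_G\le\big(a^{-2}\|f-m_u\|^2+4h^2\Phi(-h)\big)^{1/2}+\|(|u'x|-h)_+\|_G.$$

For large $C_2$, the inequality $\|f-m_u\|^2\le(1-2\delta)a^2$ thus implies $|w-u|^2\le1-\delta$. In turn, this implies $w\ne0$ and $u'w\ge\sqrt\delta\,|w|$. That spherical cap has measure at most $e^{-\delta p/2}$.

For large $p$, the right side of (A.8) is at most $1/2$. Hence

$$\mathcal R\ge\frac{(1-2\delta)b^2}{(\sqrt{2\Lambda+C_2}+1)^2}.$$

Taking $\delta=1/4$ gives $\mathcal R\ge cb^2/\Lambda$. Under the conditions of (ii), $p\ge S\to\infty$ and $\Lambda\to\infty$. Since $\delta$ is arbitrary, the lower bound in (ii) follows.

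**The term $\sqrt{\log p/S}$.** This is the usual sparse construction. Let $x$ be uniform on $[-1,1]^p$. This law is log-concave and satisfies Proposition 1(i) with $L^2=6/\pi$.

Put $k=\lceil\sqrt{S/\log p}\,\rceil\le\sqrt p$ and $a=b/(2k)$. Form $k$ disjoint groups of $\lfloor p/k\rfloor$ coordinates, and draw one index $j_l$ uniformly from each group. Set

$$m(x)=b+a\sum_{l\le k}x_{j_l}.$$

Then $m\ge0$ and $\mathbb Em=b$. Comparison with independent $\mathcal N(b,\sigma^2)$ returns gives

$$I=\frac{S}{24k}\le\frac{k\log p}{24}.$$

Given a fixed square-integrable $f$, project it on the coordinates of $x$ and select the largest coefficient in each group. Each wrong selection adds at least $a^2/6$ to $\|f-m\|^2$. An error of at most $ka^2/12$ therefore requires at least $k/2$ correct selections. For large $p$, this has prior probability at most

$$2^k\lfloor p/k\rfloor^{-k/2}\le p^{-k/8}.$$

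By (A.8),

$$\mathcal R\ge\frac{b^2}{48k}\ge cb^2\min\{1,\sqrt{\log p/S}\}.$$

The two lower bounds together prove (i). Every predictor law used is log-concave and falls under Proposition 1(i) with $L^2\le3$. This proves the last statement of the theorem. ∎

*Proof of Proposition 4.* Gaussian hypercontractivity for quadratic polynomials gives $K=81$. Choose $e^{c'd}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Give them the uniform prior, and let $m_u=b(u'z)^2$.

These premia are nonnegative, are linear in $x$, and have mean $b$. For $u\ne\widetilde u$,

$$\|m_u-m_{\widetilde u}\|^2=4b^2\big(1-(u'\widetilde u)^2\big)\ge3b^2.$$

A fixed function is thus within squared distance $b^2/2$ of at most one of them. Comparison with independent $\mathcal N(b,\sigma^2)$ returns gives $I=S$. The claim follows from (A.8) with $H=c'd$. ∎
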